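# Robust regularized covariance estimation with an unknown center: a sharp threshold for well-posedness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalized and structured M-estimators of scatter have a good uniqueness theory when the penalty is geodesically convex and the center of the data is given. We determine when uniqueness survives if the center is estimated from the same objective function. To every geodesically convex penalty or constraint, smooth or not, we attach a number $\nu^*$ computed from the penalized sample covariance matrix alone. If $\nu\ge\nu^*$, every stationary point of the penalized $t_\nu$ objective is a global minimizer, whatever the sample. If $\nu<\nu^*$, there are several stationary points for an open set of samples, both for the $t_\nu$ loss and for every other loss with the same sill. We evaluate $\nu^*$ for the standard penalties and structures. It is $1+\eta(p+1)$ for the Kullback–Leibler penalty, infinite for the Riemannian penalty, $\min(p_1,p_2)^2$ for Kronecker products, and the largest dimension spanned by an orbit for group symmetry models.

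**Keywords:** Geodesic convexity, Kronecker structure, Location and scatter, M-estimation, Multivariate $t$-distribution, Regularization.

## 1. Introduction and Motivation

Estimating a $p\times p$ covariance matrix from few observations calls for a penalty or a structural model, and estimating it from heavy-tailed observations calls for a robust loss function. Geodesic convexity (g-convexity) allows the two to be combined. The loss functions of the monotonic M-estimators of scatter are g-convex, as are many useful penalties and constraint sets, so the regularized problems have no spurious local minima (Wiesel, 2012; Ollila and Tyler, 2014; Dümbgen and Tyler, 2016). Recently, Yi and Tyler (2026) gave existence and uniqueness conditions for general, possibly non-smooth, g-convex penalties, together with a convergent reweighting algorithm.

This theory takes the center of the data as given. So does the robust theory of Kronecker and group symmetry models in Soloveychik and Trushin (2016) and Soloveychik, Trushin and Wiesel (2016). When the center is unknown, the natural procedure is to minimize the same objective over location and scatter jointly, which adds one weighted mean to each step of the algorithm. We ask whether the problem then remains well posed.

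Without a penalty, the answer for the $t_\nu$ loss is classical. Under a mild condition on the sample there is a single critical point when $\nu\ge1$, and this can fail when $\nu<1$ (Kent and Tyler, 1991; Kent, Tyler and Vardi, 1994). The univariate Cauchy case is due to Copas (1975), and general distributions are treated by Dudley, Sidenko and Wang (2009). The standard proof turns location and scatter in dimension $p$ into a single scatter matrix in dimension $p+1$. The original scatter matrix then appears as a Schur complement, and a g-convex penalty need not remain g-convex. Dümbgen and Tyler (2016, Remark 2.1) note that it is unclear how to regularize in this setting. The closest positive result known to us is that of Sun, Babu and Palomar (2015), who obtain uniqueness for the Cauchy loss under a particular penalty that shrinks the center as well as the scatter.

Here the center is left unpenalized, and the question is settled for every g-convex penalty and constraint. The classical threshold $1$ is replaced by a number $\nu^*$, which measures how far the penalized sample covariance matrix can fall below the sample covariance matrix. Changing the loss does not lower the threshold: a loss with finite sill $K>p$ that always gives a unique estimator exists if and only if $K\ge p+\nu^*$, and in that case the $t$ loss is one. Penalties that behave alike when the center is known turn out to have very different thresholds.

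Section 2 defines $\nu^*$, states the main results, and extends them to several samples with a common scatter matrix. Section 3 treats the reweighting algorithm, Section 4 evaluates $\nu^*$ for structured models, and Section 5 concludes. Appendix A collects the facts needed about g-convexity, and Appendix B contains the proofs.

## 2. Regularized M-estimators of multivariate location and scatter

### 2.1. Review of the M-estimators of location and scatter

Let $x_1,\dots,x_n\in\mathbb R^p$ have empirical distribution $P_n$, and let $\operatorname{ave}$ denote the average over $i$. Write $\mathcal P^p$ for the positive definite matrices of order $p$, and $\lambda_1(\cdot)\ge\dots\ge\lambda_p(\cdot)$ for ordered eigenvalues. For $(\mu,\Sigma)\in\mathbb R^p\times\mathcal P^p$ put
$$s_i=s_i(\mu,\Sigma)=(x_i-\mu)^{\mathrm T}\Sigma^{-1}(x_i-\mu).$$
We consider those M-estimators of Maronna (1976) that minimize $\operatorname{ave}\rho(s_i)+\log\det\Sigma$.

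Throughout, a *loss* is a concave, continuously differentiable function $\rho:[0,\infty)\to\mathbb R$ whose weight function $u=\rho'$ is positive and whose *sill* $K=\lim_{s\to\infty}su(s)$ exists and satisfies $p<K<\infty$. A smaller sill puts a tighter bound on the contribution of an outlier. Huber's loss is one example. Another is the $t_\nu$ loss, for $\nu>0$:
$$\rho(s)=(\nu+p)\log(\nu+s),\qquad u(s)=\frac{\nu+p}{\nu+s},\qquad K=\nu+p.$$

Call a sample *regular* if it satisfies the following two conditions.

- **(R1)** $P_n(H)<1-(p-\dim H)/K$ for every proper affine subspace $H\subset\mathbb R^p$.
- **(R2)** The vectors $(x_i^{\mathrm T},1)^{\mathrm T}$ do not all lie in the union of two complementary proper subspaces of $\mathbb R^{p+1}$.

The first is the existence condition of Kent and Tyler (1991). A sample in general position is regular as soon as $n\ge p+2$ and $n>K/(K-p)$.

### 2.2. Penalized M-estimation of location and scatter

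A *penalty* is a lower semicontinuous g-convex function $\Pi:\mathcal P^p\to[0,\infty]$ that is not identically infinite. The value $\infty$ allows constraints to be treated as penalties. Fix $\eta>0$, write $F(\Sigma)=\log\det\Sigma+\eta\Pi(\Sigma)$, and define
$$L_\rho(\mu,\Sigma)=\operatorname{ave}\rho(s_i)+F(\Sigma).\tag{1}$$
For a positive semidefinite matrix $M$, the penalized normal objective is
$$L(\Sigma;M)=\operatorname{tr}(\Sigma^{-1}M)+F(\Sigma).\tag{2}$$
With $u_i=u(s_i)$ and $M=\operatorname{ave}\{u_i(x_i-\mu)(x_i-\mu)^{\mathrm T}\}$, we call $(\mu,\Sigma)$ a *stationary point* of (1) if
$$\operatorname{ave}\{u_i(x_i-\mu)\}=0\qquad\text{and}\qquad \Sigma\ \text{minimizes}\ L(\,\cdot\,;M).\tag{3}$$
For a differentiable penalty, these are the usual estimating equations.

**Lemma 1.** *Every local minimizer at which $L_\rho$ is finite is a stationary point. Under (R1) the sublevel sets of $L_\rho$ are compact, and so a global minimizer exists.*

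For $M>0$, the function (2) has a unique minimizer $\hat\Sigma(M)$, the penalized sample covariance matrix (Appendix A). Define the *threshold* of the penalty by
$$\nu^*=\sup_{M>0}\Big[\operatorname{tr}\{\hat\Sigma(M)^{-1}M\}+\lambda_1\{\hat\Sigma(M)^{-1}M\}\Big]-p.\tag{4}$$
It depends on $\eta\Pi$, but on neither the loss nor the data. Without a penalty, $\hat\Sigma(M)=M$ and $\nu^*=1$.

The first theorem is a test for global optimality of a given stationary point. It makes no assumption on the sample, and in particular allows $n<p$.

**Theorem 1.** *Suppose $(c+s)u(s)$ is non-decreasing for some $c>0$. Let $(\mu,\Sigma)$ be a stationary point at which*
$$\lambda_1(\Sigma^{-1}M)\le c\operatorname{ave}u_i.\tag{5}$$
*Then $(\mu,\Sigma)$ is a global minimizer of $L_\rho$, and under (R2) it is the only one. If (5) is strict, then every global minimizer has center $\mu$ and a scatter matrix that minimizes $L(\,\cdot\,;M)$.*

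For the $t_\nu$ loss with $\nu\ge\nu^*$, every stationary point passes this test.

**Theorem 2.** *Let $\rho$ be the $t_\nu$ loss, with $\nu\ge\nu^*$.*

1. *For every sample, every stationary point is a global minimizer.*
2. *A regular sample has exactly one stationary point.*
3. *If $\nu>\nu^*$, there is at most one stationary point whenever $\Pi$ is strictly g-convex or the sample lies in no hyperplane.*

The converse holds for every loss.

**Theorem 3.** *Let $\rho$ be any loss with sill $K<p+\nu^*$. Then there is a regular sample for which $L_\rho$ has at least two global minimizers. It can be chosen so that all samples in a neighborhood of it in $\mathbb R^{np}$ are regular and have at least two stationary points.*

Thus $p+\nu^*$ is the least sill compatible with uniqueness. Below it, for a suitable $n$, multiple solutions of (3) occur with positive probability under any sampling distribution with a positive density.

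The threshold is often easy to compute. The penalty $\operatorname{tr}\Sigma^{-1}$ gives $\hat\Sigma(M)=M+\eta I$, and the Kullback–Leibler penalty gives $\hat\Sigma(M)=(M+\eta I)/(1+\eta)$. The eigenvalues of $\hat\Sigma(M)^{-1}M$ are then less than $1$ and $1+\eta$, respectively, and they tend to these bounds when $M=sI$ and $s\to\infty$.

For the Riemannian and the symmetrized Kullback–Leibler penalties, $\hat\Sigma(sI)=\lambda I$ with $s/\lambda=1+2\eta\log\lambda$ and $s/\lambda=1+\eta(\lambda-\lambda^{-1})$, respectively. These ratios are unbounded. Hence *no loss with finite sill $K>p$ makes either of these two penalties well posed when the center is unknown*, however small $\eta$ is.

Consider next the *shape penalties*, for which $\Pi(t\Sigma)=\Pi(\Sigma)$ for all $t>0$.

**Theorem 4.** *Let $\Pi$ be a shape penalty.*

1. *We have $\nu^*=\sup_{M>0}\lambda_1\{\hat\Sigma(M)^{-1}M\}$ and $1\le\nu^*\le p$. Moreover, $\nu^*=1$ only if $\Pi$ is constant.*
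2. *If $L(\,\cdot\,;M)$ has a minimizer for some $M\ge0$ of rank $r\ge1$, then $\nu^*\ge p/r$.*
3. *If $\Pi$ is orthogonally invariant, then*
$$\nu^*=\min(p,\,1+\eta\tau),\qquad \tau=\lim_{t\to\infty}t^{-1}\,\Pi\{\operatorname{diag}(e^t,1,\dots,1)\}\in[0,\infty].$$

So the choice $\nu=p$ works for all shape penalties at once, whereas the Cauchy loss works for no non-constant one. Part 2 shows that a penalty strong enough to give a solution from few observations must have a high threshold.

The table lists the resulting values. For the elasso of Tyler and Yi (2020), the weights satisfy $a_1\ge\dots\ge a_p$ and $\sum_j a_j=0$.

| Penalty | $\Pi(\Sigma)$ | $\nu^*$ |
|---|---|---|
| Trace of the precision | $\operatorname{tr}\Sigma^{-1}$ | $1$ |
| Kullback–Leibler | $\operatorname{tr}\Sigma^{-1}+\log\det\Sigma$ | $1+\eta(p+1)$ |
| Symmetrized Kullback–Leibler | $\operatorname{tr}\Sigma+\operatorname{tr}\Sigma^{-1}$ | $\infty$ |
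| Riemannian | $\Vert\log\Sigma\Vert_F^2$ | $\infty$ |
| Riemannian shape | $\Vert\log\{\Sigma/(\det\Sigma)^{1/p}\}\Vert_F^2$ | $p$ |
| Elasso | $\sum_j a_j\log\lambda_j(\Sigma)$ | $\min(p,1+\eta a_1)$ |
| Log condition number | $\log\{\lambda_1(\Sigma)/\lambda_p(\Sigma)\}$ | $\min(p,1+\eta)$ |

### 2.3. Several samples with a common scatter matrix

In discriminant analysis and multivariate analysis of variance there are $m\ge2$ samples with separate centers and one scatter matrix. Let $0<\omega_1\le\dots\le\omega_m$ be their proportions of the data. The objective is
$$\sum_{g=1}^m\omega_gL_\rho^{(g)}(\mu_g,\Sigma),$$
where $L_\rho^{(g)}$ is (1) for sample $g$. A point is stationary if the first equation of (3) holds in each sample and $\Sigma$ minimizes $L(\,\cdot\,;\sum_g\omega_gM_g)$, where $M_g$ is the matrix $M$ of sample $g$.

**Theorem 5.** *If $(\nu+p)\,\omega_1\ge p+\nu^*$ and all $m$ samples are regular, then the $t_\nu$ objective has exactly one stationary point, which is its global minimizer. Conversely, for any loss with $K\omega_1<p+\nu^*$, there are regular samples with the given proportions for which the objective has at least two global minimizers.*

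For example, even without a penalty, two samples of equal size require $\nu\ge p+2$, although one sample requires only $\nu\ge1$.

## 3. Reweighting algorithms

Given $(\mu_k,\Sigma_k)$, compute the weights $u_i=u\{s_i(\mu_k,\Sigma_k)\}$ and set
$$\mu_{k+1}=\frac{\operatorname{ave}(u_ix_i)}{\operatorname{ave}u_i},\qquad
\Sigma_{k+1}\in\operatorname*{arg\,min}_{\Sigma>0}L\big(\Sigma;\operatorname{ave}\{u_i(x_i-\mu_{k+1})(x_i-\mu_{k+1})^{\mathrm T}\}\big).\tag{6}$$
The second update is that of Yi and Tyler (2026). For the unpenalized $t_\nu$ loss, (6) is the usual EM algorithm (Lange, Little and Taylor, 1989). Below the threshold it need not find a minimizer.

**Example 1.** Take $p=2$, the $t_3$ loss and the Riemannian penalty with $\eta=1/2$, as in the numerical examples of Yi and Tyler (2026). The four points $(\pm3e,\pm\sqrt3)$, with $e=\exp(1)$, form a regular sample. At $\mu=0$ and $\Sigma=\operatorname{diag}(e^2,1)$ we have $s_i=12$, $u_i=1/3$ and
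$$\Sigma^{-1}M=\operatorname{diag}(3,1)=I+2\eta\log\Sigma.$$
This point is therefore stationary, and by g-convexity it minimizes $L_\rho(0,\cdot)$. Moving the center to $(te,0)$ with $\Sigma$ fixed gives
$$L_\rho=\tfrac52\log(225-6t^2+t^4)+\text{constant},$$
which has a strict local maximum at $t=0$. The global minimizers thus have $\mu\ne0$, and by symmetry they come in pairs. If (6) is started from $\mu_0=0$, which is both the sample mean and the spatial median, then $\mu_k=0$ for all $k$.

At or above the threshold this cannot happen.

**Theorem 6.** *Suppose the sublevel sets of $L_\rho$ are compact. From any starting point, (6) is well defined and $L_\rho(\mu_k,\Sigma_k)$ is non-increasing. The iterates have accumulation points, each of which is stationary and has objective value $\lim_kL_\rho(\mu_k,\Sigma_k)$.*

*For the $t_\nu$ loss with $\nu\ge\nu^*$, this limit is the global minimum. If in addition the minimizer is unique, as it is for a regular sample, then the iterates converge to it.*

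- *Remark 1.* The compactness assumption holds for every sample when $F$ has compact sublevel sets, as it does for the first two penalties in the table. For these two, (5) is strict even at $\nu=\nu^*$, and (2) has a unique minimizer for all $M\ge0$. So for $\nu\ge\nu^*$ the joint estimator exists, is unique, and is found by (6), for all data and all $n\ge1$.
- *Remark 2.* If a value $\nu<\nu^*$ is preferred, Theorem 1 can still be applied to a limit of (6). For the $t_\nu$ loss and a shape penalty, the test is $\lambda_1(\Sigma^{-1}M)\le\nu$.

## 4. Constrained optimization

Let $\mathcal M\subset\mathcal P^p$ be non-empty, closed and g-convex. Estimation subject to $\Sigma\in\mathcal M$ corresponds to the penalty that is $0$ on $\mathcal M$ and $\infty$ elsewhere. All the preceding results apply, with $\hat\Sigma(M)$ the structured normal maximum likelihood estimator.

If the determinant is bounded on $\mathcal M$, then $\nu^*=\infty$, because $\operatorname{tr}(s\Sigma^{-1})\ge ps(\det\Sigma)^{-1/p}$. If instead the scale is left free, Theorem 4 gives $\nu^*\le p$, with equality for a bound on the condition number. The next two theorems show that the threshold can be much smaller.

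For an array $X\in\mathbb R^{p_1\times\dots\times p_r}$, let $X_{(k)}$ be its mode-$k$ unfolding, a matrix with $p_k$ rows, and let $\Vert\cdot\Vert_2$ be the spectral norm.

**Theorem 7.** *Let $\mathcal M=\{\Sigma_1\otimes\dots\otimes\Sigma_r:\Sigma_k\in\mathcal P^{p_k}\}$, where $r\ge2$ and $p=p_1\cdots p_r$. Then*
$$\nu^*=\max_{\Vert X\Vert_F=1}\ \min_{1\le k\le r}\ \frac{p}{p_k\Vert X_{(k)}\Vert_2^2}.$$
*In particular, $\nu^*=\min(p_1,p_2)^2$ for two factors, and $\nu^*=p$ when all the $p_k$ are equal.*

**Theorem 8.** *Let $\mathcal G$ be a compact group of orthogonal matrices, and let $\mathcal M=\{\Sigma:O\Sigma O^{\mathrm T}=\Sigma\text{ for all }O\in\mathcal G\}$. Then*
$$\nu^*=\max_{x\in\mathbb R^p}\ \dim\operatorname{span}\{Ox:O\in\mathcal G\}.$$

**Example 2.** For $2\times q$ matrix observations with Kronecker scatter, four degrees of freedom are necessary and sufficient, for every $q\ge2$. For $3\times q$ observations with $q\ge3$, the number is nine. Persymmetric matrices are defined by a group of order two and have $\nu^*=2$ for every $p\ge2$. Circulant matrices have $\nu^*=p$.

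- *Remark 3.* For $\mathcal M=\{\sigma^2I\}$ and $\nu=p$, the $t_\nu$ density is the Poisson kernel of hyperbolic space. Uniqueness in this case is the known uniqueness of the conformal barycenter of Douady and Earle (1986).
- *Remark 4.* Both formulas have relatives outside statistics. The expression in Theorem 7 is of the type that appears in the G-stable rank of Derksen (2022). In Theorem 8, $\hat\Sigma$ is averaging over the group, and $\nu^*$ is the index of this conditional expectation in the sense of Pimsner and Popa (1986).

## 5. Concluding remarks

Geodesic convexity of the penalty does not by itself make a robust estimator well posed when the center is estimated jointly. The sill must also be at least $p+\nu^*$, and for the $t$ loss this is enough. The threshold and the algorithm depend on the penalty only through the normal problem (2), so both are available whenever that problem is understood.

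The results concern estimators defined by a single objective function, and do not cover estimating equations that use different weights for location and scatter. Nor do we claim that every loss with a large enough sill is well posed. Above the threshold, a loss other than the $t$ loss is covered only through the test in Theorem 1.

## Appendix A. Geodesic convexity

The geodesics starting from $\Sigma=BB^{\mathrm T}$ are the paths $t\mapsto Be^{tA}B^{\mathrm T}$ with $A$ symmetric. Any two points of $\mathcal P^p$ are joined by one such path, which depends continuously on them. A function is g-convex if it is convex along each geodesic. The function $\log\det\Sigma$ is linear along geodesics, and $\operatorname{tr}(\Sigma^{-1}M)$ is g-convex for $M\ge0$. See Dümbgen and Tyler (2016) for details.

Replacing $x_i$ by $B^{-1}(x_i-\mu)$ and $\Pi$ by $\Pi(B\,\cdot\,B^{\mathrm T})$ changes the objectives only by a reparametrization and an additive constant. It preserves g-convexity, regularity, stationarity and $\nu^*$. We may therefore *standardize* any given point to $(0,I)$.

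For $Q>0$ and a unit vector $v$, Jensen's inequality in an eigenbasis of $Q$ gives
$$\log(v^{\mathrm T}Qv)\ge v^{\mathrm T}(\log Q)v,\tag{7}$$
with equality only if $v$ is an eigenvector of $Q$.

**Lemma 2.** *Let $M\ge0$, $\Sigma=BB^{\mathrm T}\in\mathcal P^p$ and $\Psi=B^{-1}MB^{-\mathrm T}$.*

1. *$\Sigma$ minimizes $L(\,\cdot\,;M)$ if and only if $F(\Sigma)<\infty$ and*
$$F(Be^AB^{\mathrm T})\ge F(\Sigma)+\operatorname{tr}(\Psi A)\quad\text{for all symmetric }A.\tag{8}$$
2. *For $M>0$, the minimizer exists, is unique, and is continuous in $M$.*
3. *If $\Sigma$ is a minimizer, then $\operatorname{tr}\Psi+\lambda_1(\Psi)\le p+\nu^*$, even when $M$ is singular.*

## Appendix B. Proofs

Write $\log_+=\max(\log,0)$. Since $\rho$ is bounded below and $\rho(s)/\log s\to K$, for each $K'\in(0,K)$ there is a constant $C$ such that
$$\rho(s)\ge K'\log_+s-C\quad\text{for all }s\ge0.\tag{9}$$

### *Proof of Lemma 2*

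Standardize so that $B=I$ and $M=\Psi$. If $I$ is a minimizer, then for $0<t<1$,
$$F(e^A)-F(I)\ge t^{-1}\{F(e^{tA})-F(I)\}\ge t^{-1}\operatorname{tr}\{\Psi(I-e^{-tA})\}.$$
Letting $t\to0$ gives (8). Conversely, (8) implies
$$L(e^A;\Psi)-L(I;\Psi)\ge\operatorname{tr}\{\Psi(e^{-A}-I+A)\}\ge0.$$
This proves part 1. The matrix $e^{-A}-I+A$ is positive semidefinite with the same null space as $A$. Consequently,
$$\text{if } I \text{ and } e^A \text{ both minimize } L(\,\cdot\,;\Psi),\text{ then } A\Psi=0.\tag{10}$$

For $M>0$, uniqueness follows from (10). Since $\Pi\ge0$, the sets $\{L(\,\cdot\,;M)\le C\}$ lie in one compact set as $M$ ranges over a compact subset of $\mathcal P^p$. Lower semicontinuity then gives existence. It also shows that, when $M_k\to M>0$, every accumulation point of the relatively compact sequence $\hat\Sigma(M_k)$ minimizes $L(\,\cdot\,;M)$. This proves continuity.

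For part 3, put $\Sigma_\epsilon=\hat\Sigma(\Psi+\epsilon I)$. The minimizing properties of $I$ and $\Sigma_\epsilon$ give
$$L(I;\Psi)+\epsilon\operatorname{tr}\Sigma_\epsilon^{-1}\le L(\Sigma_\epsilon;\Psi)+\epsilon\operatorname{tr}\Sigma_\epsilon^{-1}\le L(I;\Psi)+\epsilon p.$$
Hence $\operatorname{tr}\Sigma_\epsilon^{-1}\le p$ and $\log\det\Sigma_\epsilon\le L(I;\Psi)+\epsilon p$. Along some sequence $\epsilon\to0$, therefore, $\Sigma_\epsilon$ converges to a matrix $e^A$, which minimizes $L(\,\cdot\,;\Psi)$ by lower semicontinuity. By (10),
$$\Sigma_\epsilon^{-1}(\Psi+\epsilon I)\to e^{-A}\Psi=\Psi.$$
The claim follows from (4) and the continuity of eigenvalues. $\square$

### *Proof of Lemma 1*

Standardize a local minimizer to $(0,I)$. Differentiation in $\mu$ gives the first equation of (3). For small $t>0$, g-convexity and local minimality give
$$F(e^A)-F(I)\ge t^{-1}\operatorname{ave}\{\rho(x_i^{\mathrm T}x_i)-\rho(x_i^{\mathrm T}e^{-tA}x_i)\}.$$
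The right side tends to $\operatorname{tr}(MA)$, so the point is stationary by Lemma 2.

Now assume (R1). Let $n_q$ be the largest number of observations in an affine subspace of dimension $q$, so that $n_p=n$. Choose $K'<K$ and $\epsilon>0$ such that
$$K'(1-n_q/n)-(p-q)\ge\epsilon,\qquad q=0,\dots,p-1.$$
For any $n_q+1$ of the observations, the least-squares distance to the $q$-dimensional affine subspaces is positive. There is thus a $\delta\in(0,1)$ such that, for each $q<p$, at most $n_q$ observations lie within $\delta$ of any such subspace.

Let $\lambda_j=\lambda_j(\Sigma)$, and let $H_q$ be the affine subspace through $\mu$ in the directions of the $q$ leading eigenvectors of $\Sigma$. Then $s_i\ge\operatorname{dist}(x_i,H_{j-1})^2/\lambda_j$. So the $i$th smallest of $s_1,\dots,s_n$ is at least $\delta^2/\lambda_j$ whenever $i>n_{j-1}$.

Put $y_j=\log_+(1/\lambda_j)$ and $y_0=0$, a non-decreasing sequence. By (9) and summation by parts, there is a constant $C'$ such that
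$$\begin{aligned}
L_\rho(\mu,\Sigma)+C'&\ge\sum_{j=1}^p\Big\{K'\frac{n_j-n_{j-1}}n-1\Big\}y_j+\sum_{j=1}^p\log_+\lambda_j\\
&=\sum_{j=1}^p\Big\{K'\Big(1-\frac{n_{j-1}}n\Big)-(p-j+1)\Big\}(y_j-y_{j-1})+\sum_{j=1}^p\log_+\lambda_j\\
&\ge\epsilon y_p+\log_+\lambda_1.
\end{aligned}$$
On a sublevel set, $\Sigma$ is therefore confined to a compact set. Then $\mu$ is bounded because $\rho(s)\to\infty$. Sublevel sets are closed by lower semicontinuity, so they are compact. $\square$

### *Proof of Theorem 1*

Standardize the stationary point to $(0,I)$. Let $u_i=u(|x_i|^2)$, $\Psi=\operatorname{ave}(u_ix_ix_i^{\mathrm T})$ and $\gamma=c\operatorname{ave}u_i$. Let $(\mu,\Sigma)$ now be an arbitrary point. Following Kent and Tyler (1991), put $b=\mu/\sqrt c$ and
$$z_i=\begin{pmatrix}x_i\\ \sqrt c\end{pmatrix},\qquad
Q=\begin{pmatrix}\Sigma^{-1}&-\Sigma^{-1}b\\-b^{\mathrm T}\Sigma^{-1}&1+b^{\mathrm T}\Sigma^{-1}b\end{pmatrix}.$$
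Then $Q>0$, $\det Q=\det\Sigma^{-1}$ and $z_i^{\mathrm T}Qz_i=c+s_i(\mu,\Sigma)$.

By hypothesis, $\rho(s)$ is a convex function of $\log(c+s)$, with derivative $(c+s)u(s)$. The tangent inequality and (7) give
$$\rho\{s_i(\mu,\Sigma)\}-\rho(|x_i|^2)\ \ge\ u_i|z_i|^2\log\frac{z_i^{\mathrm T}Qz_i}{|z_i|^2}\ \ge\ u_i\,z_i^{\mathrm T}(\log Q)z_i.\tag{11}$$

Let the subscript $11$ denote the upper left $p\times p$ block, and define
$$D=\log(Q_{11})-(\log Q)_{11}=-\log\Sigma-(\log Q)_{11}.$$
We claim that $D\ge0$, and that $D=0$ only if $\mu=0$. The inequality is a case of the operator Jensen inequality of Davis (1957). To obtain both statements, use the representation
$$\log Q=\int_0^\infty\{(1+t)^{-1}I-(Q+tI)^{-1}\}\,dt.$$
Together with the formula for a partitioned inverse, it yields
$$D=\int_0^\infty\sigma_t^{-1}v_tv_t^{\mathrm T}\,dt,\qquad v_t=(\Sigma^{-1}+tI)^{-1}\Sigma^{-1}b,$$
where $\sigma_t>0$ is the Schur complement of $Q_{11}+tI$ in $Q+tI$. The claim follows.

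Since $\operatorname{tr}\log Q=-\operatorname{tr}\log\Sigma$, the last diagonal entry of $\log Q$ equals $\operatorname{tr}D$. Since $\operatorname{ave}(u_ix_i)=0$, the matrix $\operatorname{ave}(u_iz_iz_i^{\mathrm T})$ is block diagonal, with blocks $\Psi$ and $\gamma$. Averaging (11) therefore gives
$$\operatorname{ave}\big[\rho\{s_i(\mu,\Sigma)\}-\rho(|x_i|^2)\big]+\operatorname{tr}(\Psi\log\Sigma)\ \ge\ \operatorname{tr}\{(\gamma I-\Psi)D\}.\tag{12}$$
So far the penalty has not been used. By (8), $F(\Sigma)-F(I)\ge\operatorname{tr}(\Psi\log\Sigma)$, and by (5), $\gamma I-\Psi\ge0$. Hence
$$L_\rho(\mu,\Sigma)-L_\rho(0,I)\ge\operatorname{tr}\{(\gamma I-\Psi)D\}\ge0.$$

Suppose $(\mu,\Sigma)$ is also a global minimizer. Then equality holds in (12), so each $z_i$ is an eigenvector of $Q$. If $Q$ were not a multiple of the identity, all the $z_i$ would lie in the union of one eigenspace and its orthogonal complement. Under (R2) this is impossible, so $Q$ is a multiple of the identity. Its definition then forces $\mu=0$ and $\Sigma=I$.

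If instead (5) is strict, then $D=0$, so $\mu=0$ and $Q$ is block diagonal. As $z_i$ has a non-zero last coordinate, its eigenvalue is $1$, and so $\Sigma^{-1}x_i=x_i$ for all $i$. The two minimizers thus have the same values of $s_i$, and hence the same value of $F$. Since also $\Sigma^{-1}\Psi=\Psi$, we get $L(\Sigma;\Psi)=L(I;\Psi)$. $\square$

### *Proof of Theorem 2*

For the $t_\nu$ loss, $(\nu+s)u(s)=\nu+p$, so Theorem 1 applies with $c=\nu$. At a stationary point, this identity and part 3 of Lemma 2 give
$$\nu\operatorname{ave}u_i=\nu+p-\operatorname{tr}(\Sigma^{-1}M)\ge\lambda_1(\Sigma^{-1}M)+\nu-\nu^*.$$
Thus (5) holds, and it is strict when $\nu>\nu^*$. Parts 1 and 2 follow from Theorem 1 and Lemma 1. Under either hypothesis of part 3, $L(\,\cdot\,;M)$ has at most one minimizer, so the last statement of Theorem 1 applies. $\square$

### *Proof of Theorem 3*

*Step 1: choice of a normal solution.* By Lemma 2, the sets
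$$\{M>0:\operatorname{tr}(\hat\Sigma^{-1}M)<K\}\quad\text{and}\quad\{M>0:\operatorname{tr}(\hat\Sigma^{-1}M)+\lambda_1(\hat\Sigma^{-1}M)>K\},$$
where $\hat\Sigma=\hat\Sigma(M)$, are open. They cover $\mathcal P^p$, and the second is non-empty because $K<p+\nu^*$. The first is also non-empty: at a minimizer for the $t_{K-p}$ loss and any regular sample, $M>0$ and $\operatorname{tr}(\Sigma^{-1}M)=\operatorname{ave}(u_is_i)<K$.

Since $\mathcal P^p$ is connected, the two sets intersect. After standardizing and rotating, we obtain $\Psi=\operatorname{diag}(\psi_1,\dots,\psi_p)>0$, with $\psi_1$ the largest entry, such that $F(I)<\infty$ and
$$F(\Sigma)\ge F(I)+\operatorname{tr}(\Psi\log\Sigma)\ \text{ for all }\Sigma,\qquad \operatorname{tr}\Psi<K<\operatorname{tr}\Psi+\psi_1.\tag{13}$$

*Step 2: the sample.* There are positive rationals $f_1,\dots,f_p$ with sum one such that
$$Kf_j>\psi_j\ \text{ for all }j,\qquad K(1-f_1/2)<\operatorname{tr}\Psi.\tag{14}$$
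Indeed, as $f_j\downarrow\psi_j/K$ for $j\ge2$, the number $Kf_1$ tends to $K-\operatorname{tr}\Psi+\psi_1>\psi_1$, and $K(1-f_1/2)$ tends to $(K+\operatorname{tr}\Psi-\psi_1)/2<\operatorname{tr}\Psi$.

Choose an integer $N\ge1$ with $1/(2N+1)<1-p/K$, and let $\Xi=\{-N,\dots,N\}^p$. For $R>N$ and the coordinate vectors $e_j$, put
$$C_j=(Re_j+\Xi)\cup(-Re_j+\Xi).$$
By repeating points, form a sample whose empirical distribution is the mixture, with weights $f_j$, of the uniform distributions on the $C_j$.

Any hyperplane meets each line in some coordinate direction only once. It therefore contains at most a fraction $1/(2N+1)$ of the sample. This fraction is less than both $1-p/K$ and $1/2$, which gives (R1) and (R2). The same bound holds for all nearby samples, because affinely spanning $\mathbb R^p$ is an open condition on a finite set of points.

*Step 3: two global minimizers.* Let $E_j$ be the average of $xx^{\mathrm T}/|x|^2$ over $C_j$. It has trace one, and it is diagonal because $C_j$ is invariant under sign changes of the coordinates. Also $E_j\to e_je_j^{\mathrm T}$ as $R\to\infty$. For large $R$ we can therefore write $\Psi=\sum_jw_jE_j$, with $w_j\to\psi_j$ and $\sum_jw_j=\operatorname{tr}\Psi$.

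By the first part of (14), there is a $K'<K$ with $0<w_j/f_j\le K'$ for all $j$ and all large $R$. For $x\in C_j$, inequalities (9) and (7) give
$$\rho(x^{\mathrm T}\Sigma^{-1}x)\ge\frac{w_j}{f_j}\Big\{\log|x|^2-\frac{x^{\mathrm T}(\log\Sigma)x}{|x|^2}\Big\}-C.$$
Averaging, and using $|x|\ge R-N$, we obtain for every $\Sigma$
$$\operatorname{ave}\rho(x_i^{\mathrm T}\Sigma^{-1}x_i)+\operatorname{tr}(\Psi\log\Sigma)\ge2(\operatorname{tr}\Psi)\log(R-N)-C.\tag{15}$$
With (13), this yields
$$\inf_\Sigma L_\rho(0,\Sigma)\ge2(\operatorname{tr}\Psi)\log R-O(1).$$

On the other hand, a fraction $f_1/2$ of the sample stays within a bounded distance of $Re_1$, and for large $R$ the rest lies within $3R$ of it. So
$$L_\rho(Re_1,I)\le(1-f_1/2)\rho(9R^2)+O(1)=\{2K(1-f_1/2)+o(1)\}\log R.$$
By (14), we may fix $R$ so large that $\min L_\rho<\inf_\Sigma L_\rho(0,\Sigma)$. A global minimizer exists by Lemma 1, and it has $\mu\ne0$. As the sample is symmetric, $L_\rho$ is invariant under $\iota(\mu,\Sigma)=(-\mu,\Sigma)$, which gives a second minimizer.

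*Step 4: nearby samples.* This step uses Theorem 6 and the function $U$ from its proof, neither of which depends on the present theorem. Write $\theta=(\mu,\Sigma)$. Choose $\delta>0$ with $\min L_\rho+2p\delta<\inf_\Sigma L_\rho(0,\Sigma)$, and put
$$\mathcal C_k=\{L_\rho\le\min L_\rho+2k\delta\},\qquad k=0,\dots,p.$$
These sets are compact and invariant under $\iota$, and they contain no point with $\mu=0$.

Every sample close enough to ours is regular and has objective $\tilde L=L_\rho+\Delta$, where $\Delta$ is continuous and $|\Delta|<\delta$ on $\mathcal C_p$. Suppose that such a sample has only one stationary point $\hat\theta$, which must be its global minimizer. We first show that, for $k<p$, the set $\mathcal C_k$ can then be contracted to a point inside $\mathcal C_{k+1}$.

Let $T$ be the update (6) for this sample. It is single-valued and continuous by Lemma 2. Join $\theta$ to $T\theta$ by moving the center along a segment and then the scatter matrix along a geodesic. On each leg, $U(\,\cdot\mid\theta)$ is convex and smallest at the end point. So along the whole path,
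$$\tilde L\le U(\,\cdot\mid\theta)\le\tilde L(\theta).$$
Concatenating these paths gives a continuous map $H(\theta,t)$, $t\ge0$, with $H(\theta,j)=T^j\theta$ for integers $j\ge0$, and with $\tilde L\{H(\theta,t)\}\le\tilde L(T^j\theta)$ for $t\ge j$.

The function $V(\theta)=\min U(\,\cdot\mid\theta)$ is upper semicontinuous, being an infimum of continuous functions, and it satisfies $\tilde L(T\theta)\le V(\theta)\le\tilde L(\theta)$. By Theorem 6, $V(T^j\theta)$ decreases to $\min\tilde L$. By Dini's theorem, the convergence is uniform on $\mathcal C_p$. The compact sublevel sets of $\tilde L$ shrink to $\{\hat\theta\}$, so $H(\theta,t)\to\hat\theta$ uniformly on $\mathcal C_p$. Thus $H$ extends continuously to $t=\infty$.

Let $\theta\in\mathcal C_k$ with $k<p$. At any point of the path $H(\theta,\cdot)$ where $|\Delta|<\delta$, we have $L_\rho\le L_\rho(\theta)+2\delta$, so that point lies in $\mathcal C_{k+1}$. Conversely, $|\Delta|<\delta$ on $\mathcal C_{k+1}$. The set of $t\in[0,\infty]$ with $H(\theta,t)\in\mathcal C_{k+1}$ is therefore both open and closed. It contains $0$, so the whole path lies in $\mathcal C_{k+1}$. This is the required contraction.

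We now construct continuous maps $\phi_k$ from the sphere $S^k$ to $\mathcal C_k$ satisfying $\phi_k(-v)=\iota\phi_k(v)$. The two minimizers of Step 3 define $\phi_0$. Given $\phi_k$, the contraction extends it from the equator of $S^{k+1}$ to the upper hemisphere, with values in $\mathcal C_{k+1}$. The required symmetry then defines $\phi_{k+1}$ on the lower hemisphere.

The center component of $\phi_p$ is an odd continuous map from $S^p$ to $\mathbb R^p$ with no zero. This contradicts the Borsuk–Ulam theorem. $\square$

### *Proof of Theorem 4*

Taking $A=\pm I$ in (8) shows that $\operatorname{tr}\Psi=p$ at every minimizer of (2). This gives the formula and the bounds in part 1. Together with part 3 of Lemma 2, it also gives part 2. If $\nu^*=1$, then $\Psi=I$ and $\hat\Sigma(M)=M$ for every $M>0$. Inequality (8) then says that every $M$ minimizes $\Pi$, so $\Pi$ is constant.

For part 3 we may assume $p\ge2$. The function $\pi(y)=\Pi\{\operatorname{diag}(e^{y_1},\dots,e^{y_p})\}$ is convex and symmetric, and it is unchanged when a constant is added to all coordinates. Averaging over permutations shows that $\pi(0)<\infty$. By convexity, $\tau=\lim\pi(te_1)/t$ exists.

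We first show that $\nu^*\le1+\eta\tau$, for which we may assume $\tau<\infty$. Then $\pi$ is finite on the positive coordinate axes, hence finite everywhere, and hence locally bounded. Let $\hat\Sigma(M)=BB^{\mathrm T}$, and let $v$ be a leading unit eigenvector of $\Psi$. By the Courant–Fischer theorem, the ordered log-eigenvalues of $Be^{tvv^{\mathrm T}}B^{\mathrm T}$ form a vector $te_1+y_t$, with $y_t$ bounded for $t\ge0$. So (8) gives
$$t\lambda_1(\Psi)\le t+\eta\pi(te_1+y_t)\le t+\tfrac{\eta}{2}\{\pi(2te_1)+\pi(2y_t)\}.$$
Dividing by $t$ and letting $t\to\infty$ gives $\lambda_1(\Psi)\le1+\eta\tau$.

For the lower bound, take $M=\operatorname{diag}(s,1,\dots,1)$. By uniqueness and orthogonal invariance, $\hat\Sigma(M)$ is proportional to $\operatorname{diag}(e^t,1,\dots,1)$ for some $t=t(s)$. With $B$ diagonal, the condition $\operatorname{tr}\Psi=p$ gives
$$\Psi_{11}=\frac{pse^{-t}}{se^{-t}+p-1}.$$
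If $t$ is bounded above as $s\to\infty$, then $\Psi_{11}\to p$. Otherwise $t\to\infty$ along a subsequence, and (8) with $A=-te_1e_1^{\mathrm T}$ gives
$$\Psi_{11}\ge1+\eta\{\pi(te_1)-\pi(0)\}/t\to1+\eta\tau.$$
In either case, $\nu^*\ge\min(p,1+\eta\tau)$. $\square$

### *Proof of Theorem 5*

For regular samples, each $L_\rho^{(g)}$ is bounded below and has compact sublevel sets. The combined objective thus has a global minimizer, which is stationary by the argument in Lemma 1.

For the first claim, standardize a stationary point, translating each sample separately, so that all centers are zero and $\Sigma=I$. Write $\Psi_g=M_g$ and $\Psi=\sum_g\omega_g\Psi_g$. Since $\omega_g\Psi_g\le\Psi$, Lemma 2 gives
$$\operatorname{tr}\Psi_g+\lambda_1(\Psi_g)\le(p+\nu^*)/\omega_g\le\nu+p.$$
So (12) holds in each sample, with $\gamma=\nu+p-\operatorname{tr}\Psi_g$ and a non-negative right side. Summing with weights $\omega_g$ and applying (8) to $\Psi$ proves global minimality. At any other global minimizer, equality must hold in (12) for each sample. As in Theorem 1, condition (R2) then forces $\mu_g=0$ and $\Sigma=I$.

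For the converse, repeat Step 1 of the proof of Theorem 3, with $K\omega_1$ in place of $K$ in the second open set. This gives a diagonal $\Psi>0$ that satisfies the first part of (13), with $\operatorname{tr}\Psi<K$ and $\operatorname{tr}\Psi+\psi_1>K\omega_1$. We can therefore choose $\alpha_1\in(1,1/\omega_1)$ such that
$$\alpha_1\operatorname{tr}\Psi<K<\alpha_1(\operatorname{tr}\Psi+\psi_1).$$
For $g\ge2$, put $\alpha_g=(1-\omega_1\alpha_1)/(1-\omega_1)\in(0,1)$, so that $\sum_g\omega_g\alpha_g=1$.

Build sample $1$ as in Step 2, from the matrix $\alpha_1\Psi$ and with radius $R$. For $g\ge2$, build sample $g$ from $\alpha_g\Psi$ with a large fixed radius, imposing only the first part of (14), which is all that (15) requires. Replicate the samples to obtain the proportions $\omega_g$.

Summing (15) with weights $\omega_g$ and using (13) shows that, when all centers are zero, the objective is at least
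$$2\omega_1\alpha_1(\operatorname{tr}\Psi)\log R-O(1).$$
With $\mu_1=Re_1$, the other centers zero and $\Sigma=I$, it is at most
$$\{2\omega_1K(1-f_1/2)+o(1)\}\log R.$$
By (14) for $\alpha_1\Psi$, the second value is smaller for large $R$. A global minimizer thus has a non-zero center, and changing the signs of all centers gives another. $\square$

### *Proof of Theorem 6*

The argument is the usual majorization argument. For $\theta=(\mu,\Sigma)$ and $\theta'=(\mu',\Sigma')$, define
$$U(\theta'\mid\theta)=\operatorname{ave}\big[\rho\{s_i(\theta)\}+u\{s_i(\theta)\}\{s_i(\theta')-s_i(\theta)\}\big]+F(\Sigma').$$
By concavity of $\rho$, we have $U(\theta'\mid\theta)\ge L_\rho(\theta')$, with equality at $\theta'=\theta$. So the lower semicontinuous function $U(\,\cdot\mid\theta)$ has compact sublevel sets and attains its minimum.

For fixed $\Sigma'$, the best $\mu'$ is the weighted mean. The minimizers of $U(\,\cdot\mid\theta)$ are therefore exactly the updates (6), and $\theta$ is stationary if and only if it is one of them. For all $\theta'$,
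$$L_\rho(\theta_{k+1})\le U(\theta_{k+1}\mid\theta_k)\le U(\theta'\mid\theta_k).$$
Taking $\theta'=\theta_k$ gives monotonicity, so the iterates with $k\ge1$ lie in a compact set. If a subsequence converges to $\theta_\infty$, then lower semicontinuity and the last display give
$$U(\theta_\infty\mid\theta_\infty)=L_\rho(\theta_\infty)\le\lim_kL_\rho(\theta_k)\le U(\theta'\mid\theta_\infty)\quad\text{for all }\theta'.$$
Hence $\theta_\infty$ is stationary, and the choice $\theta'=\theta_\infty$ shows that $L_\rho(\theta_\infty)=\lim_kL_\rho(\theta_k)$. The remaining statements follow from Theorem 2. $\square$

### *Proof of Theorem 7*

Let $\mathcal T$ be the span of the matrices $I\otimes\dots\otimes A_k\otimes\dots\otimes I$ with $A_k$ symmetric. For a non-singular $B=B_1\otimes\dots\otimes B_r$, we have $Be^AB^{\mathrm T}\in\mathcal M$ if and only if $A\in\mathcal T$. Thus $\mathcal M$ is closed and g-convex, and (8) says that $\Psi-I$ is orthogonal to $\mathcal T$. Equivalently,
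$$\Psi^{(k)}=(p/p_k)I_{p_k},\qquad k=1,\dots,r,\tag{16}$$
where $\Psi^{(k)}$ is the partial trace of $\Psi$ over all factors except the $k$th. By Theorem 4, $\nu^*$ is the supremum of $\lambda_1(\Psi)$ over all $\Psi>0$ satisfying (16).

Let $x$ be a leading unit eigenvector of such a $\Psi$, and let $X$ be the corresponding array. Partial traces preserve the inequality $\Psi\ge\lambda_1(\Psi)xx^{\mathrm T}$, and $(xx^{\mathrm T})^{(k)}=X_{(k)}X_{(k)}^{\mathrm T}$. Hence $\lambda_1(\Psi)\Vert X_{(k)}\Vert_2^2\le p/p_k$ for all $k$, which is the upper bound.

Conversely, let $\Vert X\Vert_F=1$ and $0<\lambda<\min_kp/(p_k\Vert X_{(k)}\Vert_2^2)$. The matrices
$$W_k=(p/p_k)I-\lambda X_{(k)}X_{(k)}^{\mathrm T}$$
are positive definite, and each has trace $p-\lambda$. So
$$\Psi=\lambda xx^{\mathrm T}+(p-\lambda)^{1-r}\,W_1\otimes\dots\otimes W_r$$
is positive definite, satisfies (16), and has $\lambda_1(\Psi)\ge\lambda$. This proves the formula.

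For $r=2$, both unfoldings have the same spectral norm, and the least possible value of its square is $1/\min(p_1,p_2)$. This gives
$$\nu^*=\frac{p\min(p_1,p_2)}{\max(p_1,p_2)}=\min(p_1,p_2)^2.$$
If all the $p_k$ equal $q$, the array $q^{-1/2}\sum_je_j\otimes\dots\otimes e_j$ attains the upper bound $p$ of Theorem 4. $\square$

### *Proof of Theorem 8*

Let $\mathcal E(A)=\int_{\mathcal G}OAO^{\mathrm T}dO$, the integral being with respect to Haar probability measure. This is the orthogonal projection onto the symmetric matrices that commute with $\mathcal G$.

For $\Sigma\in\mathcal M$ and $B=\Sigma^{1/2}$, we have $Be^AB\in\mathcal M$ if and only if $\mathcal E(A)=A$. Thus $\mathcal M$ is closed and g-convex, and (8) says that $\mathcal E(\Psi)=I$. By Theorem 4,
$$\nu^*=\sup\{\lambda_1(\Psi):\Psi>0,\ \mathcal E(\Psi)=I\}.$$
The range of $\mathcal E(xx^{\mathrm T})$ is the span of the orbit of $x$. Let $d$ be the largest dimension of such a span.

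If $x$ is a leading unit eigenvector of an admissible $\Psi$, then $I=\mathcal E(\Psi)\ge\lambda_1(\Psi)\mathcal E(xx^{\mathrm T})$. The matrix $\mathcal E(xx^{\mathrm T})$ has trace one and rank at most $d$, so it has an eigenvalue of at least $1/d$. Hence $\lambda_1(\Psi)\le d$.

Conversely, let $W=\mathcal E(xx^{\mathrm T})$ have rank $d$. Let $P$ be the orthogonal projection onto its range, and put $y=(W^+)^{1/2}x$, where $W^+$ is the Moore–Penrose inverse. Since $W$ commutes with $\mathcal G$, we have $\mathcal E(yy^{\mathrm T})=P$, and so $|y|^2=d$. For $0<\epsilon<1$, the matrix
$$\Psi=(1-\epsilon)(yy^{\mathrm T}+I-P)+\epsilon I$$
is positive definite, satisfies $\mathcal E(\Psi)=I$, and has $\lambda_1(\Psi)\ge(1-\epsilon)d$. Hence $\nu^*=d$. $\square$
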